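\documentclass[10pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathrm E}
\newcommand{\PP}{\mathrm P}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\1}{\mathbf 1}

\begin{document}

\title{\bf Semiparametric stationarity tests and memory estimation\\ under an unknown volatility function}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We observe $X_t=G(Y_t)+\eta_t$, $t\le N$, where $Y$ is a latent Gaussian fractionally integrated process with memory parameter $d\in(0,1.25)$. Its spectrum is positive, smooth away from zero, and has second order exponent $\beta\le2$. The link $G$ is an unknown increasing bi-Lipschitz function. The i.i.d.\ noise is independent of $Y$; its unknown law has an exponential moment and a characteristic function bounded below by an exponential. We construct stationarity and nonstationarity tests with exact asymptotic level at the border $d=0.5$ and, for a bandwidth chosen according to $\beta$, the optimal separation rate $N^{-\beta/(1+2\beta)}$. They rest on an oracle property. Uniformly for $d_0\le d\le0.5$, with $d_0>0$, maximizing a quadratic memory estimator over transformations of $X$ is asymptotically equivalent to computing it on $Y$. On compact subsets of the nonstationary range $(0.5,1.25)$, a second estimator, built on near-returns of the series, attains the Gaussian minimax rate. No logarithmic factor is lost in either range.
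\end{abstract}

\section{Introduction}

Consider a series of returns $r_t=s(Y_t)\,\xi_t$, where $(\xi_t)$ is i.i.d., $s$ is an increasing volatility function, and $Y$ is an unobserved Gaussian process, independent of $(\xi_t)$ and fractionally integrated of order $d$. With $X_t=\log|r_t|$, $G=\log s$ and $\eta_t=\log|\xi_t|$,
\begin{equation}\label{model}
X_t=G(Y_t)+\eta_t,\qquad t=1,\dots,N.
\end{equation}
Under the assumptions of Section \ref{sec:max}, $X$ is stationary if and only if $d<0.5$. Our purpose is to test this hypothesis, and to estimate $d$ on both sides of the border, when neither $G$ nor the law of $\eta_t$ is known.

The question comes from Bardet and Dola (2012). They derive semiparametric tests of $d<0.5$ and of $d\ge0.5$ from the increment ratio statistic of Surgailis {\it et al.} (2008). They apply these tests to powers $|r_t|^\theta$ of financial returns, in particular to the power which \emph{maximizes} the estimated memory. Several estimates are close to $0.5$, and some decisions change with $\theta$. Their theory, however, requires Gaussian observations, and near the border this restriction is serious. For instance, if $Y$ is centered and stationary with covariance $\gamma$, and $G(y)=y+\frac12\sin y$, then for $k\ge1$
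$$
\Cov(X_0,X_k)=\big(1+e^{-\gamma(0)/2}\big)\gamma(k)+\tfrac14e^{-\gamma(0)}\sinh\gamma(k).
$$
The link perturbs the power law by a relative amount of order $k^{-2(1-2d)}$, and this exponent vanishes exactly where the test has to be calibrated.

When $G$ is linear, \eqref{model} is the long memory stochastic volatility model of Breidt {\it et al.} (1998). Hurvich {\it et al.} (2005) showed how to correct the local Whittle estimator for the noise, with a central limit theorem (CLT) for $d<0.75$. The memory of nonlinear transformations was studied by Robinson (2001) and Dittmann and Granger (2002), and Dalla {\it et al.} (2006) proved consistency of the local Whittle estimator for stationary nonlinear series. The limit theorems of Giraitis and Taqqu (1999) and Clausel {\it et al.} (2014) for transformed Gaussian series have rates which degenerate as $d\uparrow0.5$; see also Bai and Taqqu (2018). At the border itself, Ould Haye and Philippe (2026) give a test for an observed linear process, and Zarhali {\it et al.} (2026) one for a parametric log-normal volatility model. We know of no published test calibrated at $d=0.5$, and of no published optimal rate for $d\ge0.5$, with an unknown link and noise.

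We prove that the rate $N^{-\beta/(1+2\beta)}$ found by Giraitis {\it et al.} (1997) for an observed Gaussian series survives. Here $\beta\le2$ is the second order exponent of a smooth spectrum, $G$ is bi-Lipschitz, and the noise satisfies the tail and characteristic function conditions given below. There are three results.
\begin{enumerate}
\item For $0<d_0\le d\le0.5$, maximizing the estimated memory is the right procedure, provided the real powers $|r|^\theta$ are replaced by linear combinations of imaginary powers $|r|^{i\theta}$. The maximum is asymptotically equivalent to the estimator computed on $Y$, uniformly up to and including the border (Theorem \ref{oracle}). It therefore satisfies the same CLT, with a variance depending only on $d$.
\item For $d$ in a compact subset of $(0.5,1.25)$, the series explores a polynomially growing part of the graph of $G$. We do not try to learn $G$ there. The Gaussian rate is obtained from the decay of the frequency of near-returns (Theorem \ref{nonstat}).
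\item We obtain stationarity and nonstationarity tests with exact asymptotic level and optimal separation rate, uniformly on compact subsets of $(0,1.25)$ (Theorem \ref{tests}).
\end{enumerate}
The starting point of the first result is classical: transformations cannot increase a Gaussian correlation (Gebelein, 1941). This fact also underlies the optimal transformations of Breiman and Friedman (1985). At $d=0.5$ there is no stationary law to which it could be applied. We prove a pathwise substitute, and then show that a transformation which nearly achieves equality must nearly invert the link.

The results have limits. They are asymptotic, and we report no simulations. The optimal bandwidth depends on $\beta$. For the second estimator we prove a rate but no CLT, and the constants are not uniform as $d\downarrow0.5$. Dependence between $Y$ and the noise is excluded.

Section \ref{sec:max} is devoted to the maximal memory estimator and Section \ref{sec:non} to the nonstationary range. The tests are presented in Section \ref{sec:test}. Section \ref{sec:proofs} contains the proofs, and three lemmas are postponed to the Appendix.

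\section{The maximal memory estimator}\label{sec:max}

Fix $K\ge1$, $\beta\in(0,2]$, $d_0\in(0,0.5)$ and $d_1\in[0.75,1.25)$. For $d\in[d_0,d_1]$ define:

\medskip\noindent
{\bf Assumption $LG(d,\beta)$:} {\em $X$ is given by \eqref{model}, where:}
\begin{enumerate}
\item {\em $(Y_t)_{t\ge0}$ has centered stationary Gaussian increments with spectral density $|1-e^{i\lambda}|^2f(\lambda)$. The function $f$ is even, $2\pi$-periodic and ${\cal C}^4$ outside $2\pi\Z$. For some $c_0\in[K^{-1},K]$ and all $\lambda\in(0,\pi]$,}
\begin{equation}\label{spec}
f(\lambda)\ge K^{-1}\lambda^{-2d},\qquad \Big|\frac{\partial^j}{\partial\lambda^j}\big(f(\lambda)-c_0\lambda^{-2d}\big)\Big|\le K\lambda^{\beta-2d-j}\quad(0\le j\le4).
\end{equation}
{\em If $d<0.5$, $Y$ is stationary Gaussian with spectral density $f$ and any mean. If $d\ge0.5$, $Y_0$ is independent of the increments.}
\item {\em $K^{-1}\le (G(y)-G(y'))/(y-y')\le K$ for all $y\ne y'$.}
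\item {\em $(\eta_t)$ is i.i.d.\ and independent of $Y$, with $\E e^{|\eta_1|/K}\le K$ and $|\E e^{i\theta\eta_1}|\ge K^{-1}e^{-K|\theta|}$ for all $\theta\in\R$.}
\end{enumerate}

\begin{rem}
For $K$ large enough, Gaussian ARFIMA spectra with invertible ARMA part satisfy \eqref{spec} with $\beta=2$. The last condition holds for $\eta_t=0$, and for $\eta_t=\log|\xi_t|$ with $\xi_t$ Gaussian or Student. In the Gaussian case, $|\E e^{i\theta\eta_1}|^2=1/\cosh(\pi\theta/2)$.
\end{rem}

In the sequel, ``uniformly'' refers to all models satisfying $LG(d,\beta)$ with $d$ in the stated range. We write $\ell=\log N$. A \emph{bandwidth} is an integer $M\in[N^{\epsilon},N^{1-\epsilon}]$, where $\epsilon>0$ is fixed and small enough to allow $M\asymp N^{1/(1+2\beta)}$.

Put $n=[N/(64M)]$ and cut $\{1,\dots,64Mn\}$ into $n$ \emph{segments} of length $64M$. For $m\in\{M,4M,16M\}$, cut each segment into blocks of length $m$ and group consecutive blocks by four. In each group, pair the first block with the third and the second with the fourth. The lags within a pair follow the triangular law $\pi_m(k)=(m-|k-2m|)_+/m^2$. For a series $W$, let $c_m(W)$ be the average, over all pairs, of the product of the two block means, and define
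$$
A(W)=c_M(W)-c_{4M}(W),\qquad B(W)=c_{4M}(W)-c_{16M}(W).
$$
If $z\in\R^{64}$ lists the means of the $M$-blocks of a segment, then $A$ and $B$ are the averages over segments of $z^\intercal\Theta_Az$ and $z^\intercal\Theta_Bz$. The fixed symmetric matrices $\Theta_A$ and $\Theta_B$ have zero diagonal and annihilate constant vectors. If $Y$ were observed, one could use the \emph{oracle estimator}
$$
d_N^{\,Y}(M)=\frac12+\frac1{\log16}\,\log\frac{B(Y)}{A(Y)} .
$$
Any estimator is set to $0$ when its formula is undefined. To describe the variance, put
$$
\omega_d(x)=\int_1^xy^{2d-2}dy,\qquad \Gamma_b=\Big(-\int_0^1\!\!\int_0^1\omega_d\big(|64b+i-j+s-t|\big)\,ds\,dt\Big)_{1\le i,j\le64},
$$
$$
\Theta=4^{2d-1}\Theta_A-\Theta_B,\qquad \sigma^2(d)=\frac{2\sum_{b\in\Z}\tr(\Theta\Gamma_b\Theta\Gamma_b^\intercal)}{\big(4^{2d-1}\,\tr(\Theta_A\Gamma_0)\log16\big)^2}.
$$
The following result is of a standard type.

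\begin{prop}\label{clt}
The function $\sigma$ is continuous and positive on $[d_0,0.75]$. Uniformly for $d$ in this interval, there are deterministic $d_M=d+O(M^{-\beta})$ such that $\sqrt n\,(d^{\,Y}_N(M)-d_M)/\sigma(d)$ converges in law to ${\cal N}(0,1)$.
\end{prop}

Now let $P=\ell^4$ and $D=[\ell^5]$. For $u\in\R^{2D}$, with Euclidean norm $|u|$, define
$$
\varphi_u(x)=\sum_{j=1}^D\big(u_{j}\cos(jx/P)+u_{D+j}\sin(jx/P)\big).
$$
Both $A(\varphi_u(X))$ and $B(\varphi_u(X))$ are quadratic forms in $u$. We discard the transformations which carry almost no signal by keeping
$$
{\cal U}=\big\{u\ne0:\ A(\varphi_u(X))\ge e^{-\ell^{3/4}}\Lambda\,|u|^2\big\},\qquad \Lambda=\max_{|u|=1}A(\varphi_u(X)).
$$
The \emph{maximal memory estimator} is
\begin{equation}\label{dhat}
\widehat d_N(M)=\frac12+\frac1{\log16}\,\log\ \max_{u\in{\cal U}}\frac{B(\varphi_u(X))}{A(\varphi_u(X))}.
\end{equation}

\begin{thm}\label{oracle}
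Let ${\cal M}_N$ be a deterministic set of $O(\log N)$ bandwidths. Under Assumption $LG(d,\beta)$, uniformly for $d_0\le d\le0.5+1/\log N$,
$$
\max_{M\in{\cal M}_N}\sqrt{\frac NM}\ \big|\widehat d_N(M)-d_N^{\,Y}(M)\big|\ \stackrel{\cal P}{\longrightarrow}\ 0 .
$$
Consequently, uniformly in this range, $\widehat d_N(M)-d=O_P(\sqrt{M/N}+M^{-\beta})$. If moreover $\sqrt n\,M^{-\beta}\to0$, then
\begin{equation}\label{CLT}
\sqrt n\,\big(\widehat d_N(M)-d\big)/\sigma(d)\ \stackrel{\cal L}{\longrightarrow}\ {\cal N}(0,1).
\end{equation}
\end{thm}

\begin{rem}
The equivalence is simultaneous in $M$, so it also holds at any data-driven bandwidth taken from a dyadic grid. The exponents of $\ell$ above were chosen for the convenience of the proof.
\end{rem}

\section{An estimator for the nonstationary range}\label{sec:non}

Fix $d_2\in(0.5,d_1)$ and an integer $J\ge1/(d_2-0.5)$, and put $H=d-0.5$. With $\overline M=3\cdot2^{2J+1}M$, define the frequencies of near-returns
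$$
C_i=\frac1{N-2\overline M}\sum_{\overline M<t\le N-\overline M}\ \sum_k\pi_{2^iM}(k)\,\exp\big(-(X_{t+k}-X_{t-k})^2\big),\qquad 0\le i\le2J+1 .
$$
At lag $k$ a near-return has probability of order $k^{-H}$. The link and the noise add corrections with unknown coefficients, which depend on the path and can be much larger than $\sqrt{M/N}$. But all these corrections are \emph{odd powers} of $k^{H}$, so a Richardson extrapolation can remove them. Define $w_i(x)$ and $R_N(x)$ by
$$
\prod_{l=-J}^{J}\big(T-x^{2l+1}\big)=\sum_{i=0}^{2J+1}w_i(x)\,T^i,\qquad R_N(x)=\sum_{i=0}^{2J+1}w_i(x)\,C_i .
$$
Let $\widetilde x$ be the zero of $R_N$ in $(0,1)$ nearest to $C_1/C_0$, and put $\widetilde d_N(M)=0.5-\log_2\widetilde x$.

\begin{thm}\label{nonstat}
Under Assumption $LG(d,\beta)$, uniformly for $d\in[d_2,d_1]$,
$$
\widetilde d_N(M)-d=O_P\big(\sqrt{M/N}+M^{-\beta}\big).
$$
The condition on the characteristic function of $\eta_1$ is not needed here.
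\end{thm}

The matching lower bound adapts the two-point argument of Giraitis {\it et al.} (1997) to our class.

\begin{prop}\label{lower}
There is $K_0(\beta)$ with the following property. Let $K\ge K_0(\beta)$, $d\in(d_0,d_1]$ and $a>0$. Then there is $c>0$ such that, for $N$ large and $\delta=cN^{-\beta/(1+2\beta)}$, the two maximal error probabilities of any test between $LG(d-\delta,\beta)$ and $LG(d,\beta)$ have a sum of at least $1-a$. This holds even if $G$ is known to be a translation and $\eta_t=0$.
\end{prop}

Take $M\asymp N^{1/(1+2\beta)}$ in Theorems \ref{oracle} and \ref{nonstat}. It follows that, for $K\ge K_0(\beta)$, the minimax rate in probability is exactly $N^{-\beta/(1+2\beta)}$, both on $[d_0,0.5]$ and on $[d_2,d_1]$.

\section{Stationarity and nonstationarity tests}\label{sec:test}

The periodic functions $\varphi_u$ cannot follow a path which travels far, but such a path is plainly nonstationary. So put $\widehat d_N^{\,+}=+\infty$ if $|X_N-X_1|>\log N$, and $\widehat d_N^{\,+}=\widehat d_N(M)$ otherwise. Let $\Phi$ be the standard Gaussian distribution function and $q_{1-\alpha}=\Phi^{-1}(1-\alpha)$.
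\begin{itemize}
\item The \emph{stationarity test} rejects $H_0$: $d\in[d_0,0.5)$ when $\widehat S_N=1$, where
$$\widehat S_N=\1\big\{\widehat d_N^{\,+}>0.5+\sigma(0.5)\,q_{1-\alpha}\,n^{-1/2}\big\}.$$
\item The \emph{nonstationarity test} rejects $H_0'$: $d\in[0.5,d_1]$ when $\widehat T_N=1$, where
$$\widehat T_N=\1\big\{\widehat d_N^{\,+}<0.5-\sigma(0.5)\,q_{1-\alpha}\,n^{-1/2}\big\}.$$
\end{itemize}

\begin{thm}\label{tests}
Assume that $\sqrt n\,M^{-\beta}\to0$. Under Assumption $LG(d,\beta)$, uniformly for $d\in[d_0,d_1]$,
$$
\PP(\widehat S_N=1)=\Phi\Big(\frac{\sqrt n\,(d-0.5)}{\sigma(0.5)}-q_{1-\alpha}\Big)+o(1),\qquad
\PP(\widehat T_N=1)=\Phi\Big(\frac{\sqrt n\,(0.5-d)}{\sigma(0.5)}-q_{1-\alpha}\Big)+o(1).
$$
\end{thm}

Hence the supremum of the type I error of each test tends to $\alpha$, and the asymptotic power does not depend on $G$ or on the noise. If $\delta_NN^{\beta/(1+2\beta)}\to\infty$, one can choose $M$ with $M^{-\beta}\ll n^{-1/2}\ll\delta_N$. The power then tends to $1$ uniformly over the alternatives with $|d-0.5|\ge\delta_N$. For $K\ge K_0(\beta)$, Proposition \ref{lower} at $d=0.5$ shows that no test separates stationarity from nonstationarity at a faster rate.

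\section{Proofs}\label{sec:proofs}

The positive constants $C,c$ depend only on the fixed parameters. The class of links is invariant under translations. After conditioning on $Y_0$ if necessary, we may therefore assume that $\E Y_t=0$ when $d<0.5$ and that $Y_0=0$ when $d\ge0.5$. We write $v(k)=\E(Y_{|k|}-Y_0)^2$ and $\kappa=M^{2d-1}$. A \emph{contrast} is a finitely supported sequence $a$ with zero sum, and $\widehat a(\lambda)=\sum_ta_te^{it\lambda}$.

\begin{proof}[Proof of Proposition \ref{clt}]
It is enough to argue along sequences of models for which $d$ converges. We have $\E A(Y)=\frac12\sum_k(\pi_{4M}-\pi_M)(k)v(k)$, and $\E B(Y)$ is the same expression at scale $4M$. By \eqref{A3}, $\E A(Y)\asymp\kappa$ and
$$\lambda_M:=\E B(Y)/\E A(Y)=4^{2d-1}+O(M^{-\beta}).$$
Define $d_M$ by $4^{2d_M-1}=\lambda_M$.

Consider the contrasts of the $M$-block means in two segments at distance $b$. By \eqref{A3}, their covariances, divided by $a_d\kappa/2$, converge to those given by $\Gamma_b$. By \eqref{A2} they are $O(\kappa(1+|b|)^{2d-3})$, which is summable. So $A(Y)$ and $\lambda_MA(Y)-B(Y)$ are Gaussian quadratic forms with eigenvalues $O(\kappa/n)$ and variances $O(\kappa^2/n)$. By dominated convergence,
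$$n\,(a_d\kappa/2)^{-2}\,\Var\big(\lambda_MA(Y)-B(Y)\big)\to2\sum_b\tr(\Theta\Gamma_b\Theta\Gamma_b^\intercal),$$
and the limit is continuous in $d$.

Up to a positive factor, this limit equals $\int_{-\pi}^\pi\|F(\lambda)^{1/2}\Theta F(\lambda)^{1/2}\|_{HS}^2\,d\lambda$. Here $F(\lambda)$ is the matrix of the form
$$a\mapsto\sum_{k\in\Z}|\widehat a(x_k)|^2\sin^2(x_k/2)\,|x_k|^{-2d-2},\qquad x_k=(\lambda+2\pi k)/64 .$$
It is positive definite for $\lambda\neq0$, so the limit is positive. Lindeberg's theorem and the Delta-method complete the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{oracle}]
In this proof $x\lesssim y$ means $x\le C\ell^Cy$, and ``w.h.p.'' means with probability $1-O(\ell^{-2})$. Note that $\kappa\le C$ and $\kappa n^{-1/2}\ge N^{-1+\epsilon/2}$.

\medskip\noindent{\bf Step 1: a stationary reference process.}
Put $\tau^2=1/(K\pi^2)$, so that $f-\tau^2/(2\pi)\ge f/2$. Splitting this difference at $|\lambda|=N^{-2}$, we can write
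$$Y_t=L+V_t+\tau\zeta_t+Y_t^-,\qquad1\le t\le N.$$
Here $(\zeta_t)$ is standard Gaussian white noise, and $V$ is stationary with spectral density $(f-\tau^2/(2\pi))\1_{|\lambda|>N^{-2}}$ and covariance $\gamma$. The variable $Y_t^-$ is the increment over $[0,t]$ of the low frequency part. These three components are independent. Since $\E(Y_t^-)^2\le CN^{4d-4}\le CN^{-2}$, we may work on the event $\max_t|Y_t^-|\le\ell/N$. All other events below concern only $L$ and $(V_t,\zeta_t,\eta_t)_{t\ge1}$.

We treat $L$ as an arbitrary constant, which is justified as follows. If $d<0.5$, $L$ is the low frequency part at time $0$, and it is independent of $(V,\zeta,\eta)$. If $d\ge0.5$, then $L=-V_0-\tau\zeta_0$ has variance $s_L^2\le C\ell$. The joint law of $L$ and $(V_t,\zeta_t,\eta_t)_{t\geq1}$ then has density at most $(s_L/\tau)\exp(L^2/(2s_L^2))$ with respect to the product of the two marginals. For fixed $L$, the union over ${\cal M}_N$ of our exceptional events has probability $O(1/\ell)$. Its true probability is thus at most $2\Phi(-x)+Ce^{x^2/2}\ell^{-1/2}$ for every $x>0$, and tends to $0$.

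With $\vartheta=\max(1,(1-2d)\ell)$ we have $\gamma(0)\asymp\ell/\vartheta$ and
\begin{equation}\label{gam}
|\gamma(k)|\le C\gamma(0)k^{2d-1}\quad(1\le k\le N),\qquad|\gamma(k)|\le\gamma(0)e^{-c\vartheta}\quad(\sqrt M\le k\le N).
\end{equation}
For the first bound, split the spectral integral at $1/k$ and integrate by parts above $1/k$. The second bound follows from the first when $\vartheta$ exceeds a large constant. Otherwise the spectral density of $V$ is at least $c/\lambda$ on $[1/k,\pi]$, so that $\gamma(0)\pm\gamma(k)\ge c\log k\ge c\gamma(0)$.

If $a$ is supported in $[1,N]$, then $|\widehat a|\le N^{1/2}|a|$ and $|\widehat a(\lambda)-\widehat a(0)|\le N^{3/2}|a||\lambda|$. The frequencies below $N^{-2}$ are therefore negligible in the two estimates
\begin{equation}\label{equiv}
\Var(a\cdot V)\ge c|a|^2,\qquad\mbox{and, for contrasts,}\quad\Var(a\cdot V)\asymp\Var(a\cdot Y)\asymp\int_{-\pi}^\pi\frac{|\widehat a(\lambda)|^2}{|1-e^{i\lambda}|^{2d}}\,d\lambda .
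\end{equation}

\medskip\noindent{\bf Step 2: removing the noise.}
Put $g_u(y)=\E\varphi_u(G(L+y+\tau\zeta_1)+\eta_1)$. This is a Gaussian convolution of a bounded function, so $\|g_u'\|_\infty\lesssim|u|$. For a function $F$ of $V$ write $\|\nabla F\|^2=\sum_{s,t}\partial_sF\,\partial_tF\,\gamma(t-s)$. Let $z(g)$ be the mean of $g(V_t)$ over an $M$-block. By \eqref{gam} and the Gaussian Poincar\'e inequality,
\begin{equation}\label{nu}
\|\nabla z(g)\|^2\le C\ell\kappa\|g'\|_\infty^2,\qquad\Var\,z(g)\le\nu(g)^2:=\E\|\nabla z(g)\|^2 .
\end{equation}
By Gaussian concentration, $z(g)-\E z(g)$ is sub-Gaussian with variance factor $C\ell\kappa\|g'\|^2_\infty$. We claim that w.h.p., for all $u$,
\begin{equation}\label{noise}
|A(\varphi_u(X))-A(g_u(V))|\le N^{-c}\kappa n^{-1/2}|u|^2,\qquad|A(Y)-A(V)|\le N^{-c}\kappa n^{-1/2},
\end{equation}
and that the same holds for $B$.

Deleting $Y^-$ changes the first form by $\lesssim|u|^2/N$, which is negligible. After this deletion, given $V$, the variables $\varphi_u(X_t)$ are independent with means $g_u(V_t)$. Since $\Theta_A$ has zero diagonal, each matrix entry of the difference of the two forms is an average of $n$ conditionally independent centered variables. Since $\Theta_A$ annihilates constants, these variables have second moments $\lesssim\kappa/M+M^{-2}\lesssim\kappa^2M^{-2d}$. Markov's inequality for the $(2D)^2$ entries gives the first bound. The second is proved in the same way.

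\medskip\noindent{\bf Step 3: conditional convexity.}
Group the segments into \emph{windows} $I_b$ of $R$ consecutive segments, where $R$ is a constant chosen below. The last window receives between $R$ and $2R$ segments, and the others are called regular. Let $\overline V_b$ be the linear combination of $(V_t)_{t\in I_b}$ with weights summing to $1$ and minimal variance. It is independent of all contrasts in $I_b$. Hence $Z_t=V_t-\overline V_b$, $t\in I_b$, is independent of $\overline V_b$ and has covariance $\gamma_b(k)=\gamma(k)-\Var\overline V_b$.

We first check that $\gamma_b(k)\ge0$ for $M\le k\le48M$. The variance of $\overline V_b$ is at most that of the plain mean of $64RM$ consecutive values. Also $2\gamma(0)-2\gamma(k)=v(k)-2\tau^2+O(N^{-2})$ for $1\le k\le N$. Let $T$ be the distance between two independent uniform points of $[0,1]$. Then \eqref{A1} and \eqref{A3} give
$$
2\gamma_b(k)\ge a_d\kappa\big(\E\,\omega_d(64RT)-\omega_d(48)+o(1)\big)=a_d\kappa\big(48^{2d-1}\E\,\omega_d(4RT/3)+o(1)\big).
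$$
Now $\omega_d\ge\omega_{d_0}$, and $\E\,\omega_{d_0}(4RT/3)\to1/(1-2d_0)>0$ as $R\to\infty$. We fix $R$ accordingly.

Put $\lambda^*=\E B(V)/\E A(V)=4^{2d-1}+o(1)$ and $Q=\lambda^*A-B$. The lags in $Q$ carry the weights
$$\varpi=\lambda^*\pi_M-(1+\lambda^*)\pi_{4M}+\pi_{16M},\qquad\mbox{with}\qquad\sum_k\varpi(k)=\sum_k\varpi(k)\gamma_b(k)=0 .$$
Let $h_b(y)=\E g(y+Z_t)$. By Mehler's formula, the term of $Q(g(V))$ attached to a segment of $I_b$ has conditional expectation, given $\overline V_b$,
$$
\sum_{j\ge2}\frac{h_b^{(j)}(\overline V_b)^2}{j!}\sum_k\varpi(k)\gamma_b(k)^j .
$$
By \eqref{A1}, the values of $\gamma_b$ on the supports of $\pi_M$, $\pi_{4M}$ and $\pi_{16M}$ are ordered, and separated by two gaps of length at least $c\kappa$. Subtract from $x^j$ the affine function which agrees with it at the midpoints of these gaps. This does not change the inner sum. By convexity on $[0,\infty)$, it makes every term of that sum nonnegative. For $j=2$ the sum is at least $c\kappa^2$.

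Let ${\cal J}(g)$ be the average of these conditional expectations over the segments. Let $\langle\cdot\rangle$ denote the average over regular windows, for which $h_b=h$ does not depend on $b$. We have proved
\begin{equation}\label{convex}
Q(g(V))={\cal J}(g)+F(g,g),\qquad{\cal J}(g)\ge c\,\kappa^2\big\langle h''(\overline V_b)^2\big\rangle\ge0 .
\end{equation}
Here $F$ is the symmetric bilinear form obtained by centering the contribution of each window given its $\overline V_b$. Note that $F(\mathrm{id},\mathrm{id})=Q(V)$.

\medskip\noindent{\bf Step 4: fluctuations.}
The contribution of a window to the bilinear form of $Q$ is a bounded combination of products $(z(g)-\E z(g))(z'(\tilde g)-\E z'(\tilde g))$ of block means. Differentiate such a product and use \eqref{nu}, truncating the second factor at $C\ell\sqrt\kappa\,\|\tilde g'\|_\infty$. Lemma \ref{var} then gives
\begin{equation}\label{Fvar}
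\E F(g,\tilde g)^2\lesssim\frac\kappa n\big(\nu(g)^2+N^{-4}\|g'\|_\infty^2\big)\|\tilde g'\|_\infty^2 .
\end{equation}
Put $\chi_u=\E g_u'(V_0)$, $\rho_u=g_u-\chi_u\,\mathrm{id}$ and $\tilde g_u=g_u+\chi_u\,\mathrm{id}$. Then $F(g_u,g_u)=\chi_u^2Q(V)+F(\rho_u,\tilde g_u)$. Choose an orthonormal basis $(e_i)$ of $\R^{2D}$ which diagonalizes the deterministic form $u\mapsto\nu(\rho_u)^2$. Apply \eqref{Fvar} and Markov's inequality to each $F(\rho_{e_i},\tilde g_{e_j})$. W.h.p., for all $u$ with $|u|=1$,
\begin{equation}\label{unifF}
|F(g_u,g_u)-\chi_u^2Q(V)|\lesssim\sqrt{\kappa/n}\,\big(\nu(\rho_u)+N^{-2}\big).
\end{equation}
The same argument, with the Cauchy--Schwarz inequality and \eqref{nu} in place of \eqref{Fvar}, gives
\begin{equation}\label{unifA}
|A(g_u(V))-\chi_u^2A(V)|\lesssim\sqrt\kappa\,\nu(\rho_u).
\end{equation}
Lemma \ref{var} also shows that w.h.p.\ $|Q(V)|\lesssim\kappa n^{-1/2}$ and $A(V)\asymp\kappa$. Since $\nu(\rho_u)\lesssim\sqrt\kappa$, we obtain in particular
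\begin{equation}\label{crude}
\max_{|u|=1}|F(g_u,g_u)|\lesssim\kappa n^{-1/2},\qquad\Lambda\lesssim\kappa .
\end{equation}

\medskip\noindent{\bf Step 5: rigidity.}
We claim that w.h.p., for all $u$ with $|u|=1$,
\begin{equation}\label{rigid}
{\cal J}(g_u)\le\kappa n^{-1/3}\quad\Longrightarrow\quad\nu(\rho_u)\le\sqrt\kappa\,e^{-\ell^{5/6}} .
\end{equation}
Let $\varsigma^2=\Var\overline V_b$ for a regular window. Comparison with the plain mean and \eqref{gam} give $\varsigma^2\le C\ell\kappa$ and $\varsigma^2\le(1-c)\gamma(0)$. The latter bound implies $\varsigma^2\le C\,\Var Z_t$. Put $x_b=\overline V_b/\varsigma$ and $\psi(x)=\varsigma h''(\varsigma x)$. Gaussian integration by parts and \eqref{convex} show that, under the hypothesis in \eqref{rigid},
$$
\|\psi^{(j)}\|_\infty\le C^{j+1}\sqrt{(j+1)!}\ \|g_u'\|_\infty\quad(j\ge0),\qquad\big\langle\psi(x_b)^2\big\rangle\lesssim n^{-1/3}.
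$$

The $x_b$ are standard Gaussian. By Lemma \ref{cov}(ii) and \eqref{equiv}, $\Var(x_b-x_{b'})\ge c/\ell$ for distinct nonadjacent windows. So w.h.p.\ the proportion of pairs with $|x_b-x_{b'}|\le2\ell^{-6}$ is at most $\ell^{-3}$. No interval of length $2\ell^{-6}$ then contains a proportion larger than $\ell^{-3/2}$ of the points. Also, w.h.p.\ three quarters of the points lie in $[-x_*,x_*]$, where $x_*=\ell^{0.45}$. These events do not depend on $u$.

On them, at least half of the points satisfy both $|x_b|\le x_*$ and $|\psi(x_b)|\le n^{-1/7}$. Among these we can choose $p=[\ell^{0.95}]$ points at mutual distances at least $\ell^{-6}$. Lagrange interpolation gives, for $|x|\le x_*$ and $N$ large,
$$
|\psi(x)|\le p\,(2x_*\ell^6)^p\,n^{-1/7}+\frac{(2x_*)^p}{p!}\|\psi^{(p)}\|_\infty\le e^{-p},
$$
because $p\log\ell=o(\ell)$ and $x_*=o(\sqrt p)$. The Poincar\'e inequality and the Gaussian tail bound now yield the deterministic estimate
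$$\Var\,h'(\overline V_1)\le\int\psi^2\,d\Phi\le e^{-\ell^{0.9}/3}.$$

It remains to pass from $h'$ to $\rho_u'$. Let $(\alpha_j)_{j\ge1}$ be the coefficients of $\rho_u'(V_0)$ in the orthonormal Hermite basis. Then $\sum\alpha_j^2\lesssim1$ and $\Var\,h'(\overline V_1)=\sum\alpha_j^2(\varsigma^2/\gamma(0))^j$. By \eqref{equiv}, the weights $a$ of $\overline V_1$ satisfy $|a|^2\le C\ell$, so $|\widehat a(\lambda)|\ge1/2$ for $|\lambda|\le N^{-7/4}$. Hence
$$\varsigma^2\ge c\int_{N^{-2}}^{N^{-7/4}}\lambda^{-2d}d\lambda\ge\gamma(0)e^{-C\vartheta}.$$
By \eqref{gam}, there is thus a constant $c_1\in(0,1)$ such that $|\gamma(k)|/\gamma(0)\le(\varsigma^2/\gamma(0))^{c_1}$ for $\sqrt M\le k\le M$. For these lags, H\"older's inequality gives
$$|\E\rho_u'(V_0)\rho_u'(V_k)|\le\sum_j\alpha_j^2\big(\varsigma^2/\gamma(0)\big)^{c_1j}\lesssim e^{-c_1\ell^{0.9}/3}.$$
Finally, $\nu(\rho_u)^2=M^{-2}\sum_{1\le s,t\le M}\gamma(t-s)\E\rho_u'(V_s)\rho_u'(V_t)$, and the lags below $\sqrt M$ contribute $\lesssim\kappa M^{-d}$. This proves \eqref{rigid}.

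\medskip\noindent{\bf Step 6: conclusion.}
Let $\widehat\lambda$ be the maximum in \eqref{dhat}, and let $u_0$ be given by Lemma \ref{lin} with $y_0=L$. W.h.p.\ $\max_t|V_t|\le\ell^2$. So \eqref{noise} gives $A(\varphi_{u_0}(X))=A(V)+O(N^{-c}\kappa n^{-1/2})$, and likewise for $B$. Since $|u_0|\le e^{C\ell^{2/3}}$ and $\Lambda\lesssim\kappa$, we get $u_0\in{\cal U}$ and $\Lambda\ge\kappa e^{-C\ell^{2/3}}$. Therefore
\begin{equation}\label{low}
\lambda^*-\widehat\lambda\le Q(V)/A(V)+N^{-c}n^{-1/2}\lesssim n^{-1/2}.
\end{equation}

Let $u$ be a maximizer with $|u|=1$, and put $\widehat A=A(\varphi_u(X))$. Then $\kappa e^{-2\ell^{3/4}}\le\widehat A\lesssim\kappa$ and $Q(\varphi_u(X))=(\lambda^*-\widehat\lambda)\widehat A$. From \eqref{low}, \eqref{noise}, \eqref{convex} and \eqref{crude} we get ${\cal J}(g_u)\lesssim\kappa n^{-1/2}$, so \eqref{rigid} applies. Put $\varepsilon_N=e^{-\ell^{5/6}/2}$. Using ${\cal J}\ge0$, \eqref{unifF} and \eqref{unifA},
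$$
Q(\varphi_u(X))\ge\chi_u^2Q(V)-\varepsilon_N\kappa n^{-1/2},\qquad|\widehat A-\chi_u^2A(V)|\le\varepsilon_N\kappa .
$$
Divide by $\widehat A$. As $\varepsilon_Ne^{2\ell^{3/4}}\ell^C\to0$, we obtain $\lambda^*-\widehat\lambda\ge Q(V)/A(V)-o(n^{-1/2})$. Together with \eqref{low} and \eqref{noise}, this gives $\widehat\lambda=B(Y)/A(Y)+o(n^{-1/2})$. Both sides are bounded away from $0$, which proves the first assertion. The others follow from Proposition \ref{clt}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{nonstat}]
Put $x_0=2^{-H}$. We treat two kinds of weights together:
$$W=\sum_iw_i(x_0)\pi_{2^iM}\quad(\mbox{case }j=J),\qquad W=\pi_{2^{i+1}M}-x_0\pi_{2^iM}\quad(\mbox{case }j=0).$$
By the midpoint rule, in both cases
\begin{equation}\label{kill}
\sum_kW(k)\,k^{-(2l+1)H}=O\big(M^{-(2l+1)H-2}\big)\qquad(|l|\le j).
\end{equation}
Let $U_t=\sum_kW(k)\exp(-(X_{t+k}-X_{t-k})^2)$. Given $Y$, the exponential has mean ${\cal K}(y,\Delta)$, where $y=(Y_{t+k}+Y_{t-k})/2$ and $\Delta=Y_{t+k}-Y_{t-k}$. The function ${\cal K}$ is even in $\Delta$, and $0\le{\cal K}(y,\Delta)\le Ce^{-c|\Delta|}$.

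\medskip\noindent{\bf Step 1: second moments.}
We have $\Var\Delta\asymp M^{2H}$. By Lemma \ref{cov}(ii), the difference attached to $k'\ne k$ has conditional variance at least $c|k-k'|^{2H}$ given $\Delta$. Hence
\begin{equation}\label{diag}
\E U_t^2\le CM^{-2}\sum_{k,k'\asymp M}M^{-H}(1+|k-k'|)^{-H}\le CM^{-2H}.
\end{equation}

\medskip\noindent{\bf Step 2: distant times.}
Let $t<s$ and $r=\min(t,s-t)/M\ge r_0$, where $r_0$ is a large constant. Attach $(y,\Delta)$ to $(t,k)$ and $(y',\Delta')$ to $(s,k')$, and put
$$p=v(2k)/(rM)^{2H}=O(r^{-2H}),\qquad q=v(2k)^{-1/2}=O(M^{-H}).$$
Define $p',q'$ in the same way from $k'$. Let $S(y,y')=(y/t^H,(y'-y)/(s-t)^H)$. By Lemma \ref{cov}, the covariance matrix $\Sigma$ of $S(Y_t,Y_s)$ has eigenvalues in $[c,C]$. We compute the covariance matrix $\Gamma$ of $(S(y,y'),q\Delta,q'\Delta')$ from the identity $2\Cov(Y_a,Y_b)=v(a)+v(b)-v(a-b)$ and from \eqref{A1}--\eqref{A2}:
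\begin{align*}
\Cov\big(S(y,y')\big)&=\Sigma-p\,ee^\intercal-p'e'e'^\intercal+O(r^{-2}),&\Cov(q\Delta,q'\Delta')&=\varrho,\\
\Cov\big(S(y,y'),q\Delta\big)&=\mu+O(r^{H-2}),&\Cov\big(S(y,y'),q'\Delta'\big)&=\mu'+O(r^{H-2}).
\end{align*}
Here $e=\frac12(rM)^HS(1,0)$ and $e'=\frac12(rM)^HS(0,1)$ are bounded. The vector $\mu=\Cov(S(Y_t,Y_s),q\Delta)$ does not depend on $k'$, and $\mu'=\Cov(S(Y_t,Y_s),q'\Delta')$ does not depend on $k$. Moreover $|\mu|+|\mu'|\le Cr^{H-1}$ and $|\varrho|\le Cr^{2H-2}$.

With $\phi_\Gamma$ the centered Gaussian density of covariance $\Gamma$, and $(y,y')=S^{-1}\xi$ in the integral,
$$
\E\,{\cal K}(y,\Delta){\cal K}(y',\Delta')=qq'\int{\cal K}(y,\Delta){\cal K}(y',\Delta')\,\phi_\Gamma(\xi,q\Delta,q'\Delta')\,d\xi\,d\Delta\,d\Delta' .
$$
For $r_0$ large the eigenvalues of $\Gamma$ stay in $[c,C]$. Since ${\cal K}\le Ce^{-c|\Delta|}$, the integral has uniformly bounded derivatives of each order in $(\Gamma,q,q')$. Dropping the $O(\cdot)$ terms in $\Gamma$ changes it by $O(r^{H-2})$. What remains is a smooth function $\Psi(p,q,p',q';\mu,\mu',\varrho)$.

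As ${\cal K}$ is even in $\Delta$, $\Psi$ is even in $q$ and in $q'$. It is also invariant under a change of sign of $(\mu,\varrho)$, and under one of $(\mu',\varrho)$. Omit the first four arguments and write $\Psi_0=\Psi(0,0,0)$. Taylor's formula gives
\begin{equation}\label{Psi}
\Psi(\mu,\mu',\varrho)=\Psi_0+\big(\Psi(\mu,0,0)-\Psi_0\big)+\big(\Psi(0,\mu',0)-\Psi_0\big)+O\big(|\mu|^2|\mu'|^2+\varrho^2\big).
\end{equation}
The two brackets are $O(r^{2H-2})$, together with their derivatives in $(p,q,p',q')$.

\medskip\noindent{\bf Step 3: cancellation.}
Let $\psi(p,q)$ be even in $q$, with derivatives up to order $3J+3$ bounded by $1$. We claim that
\begin{equation}\label{cancel}
\Big|\sum_kW(k)\,q\,\psi(p,q)\Big|\le CM^{-H}\varepsilon(r),\qquad\varepsilon(r)=r^{-2(j+1)H}+b_j,
\end{equation}
where $b_J=M^{-\beta}$ and $b_0=M^{-c}$. Expand $\psi$ in the monomials $p^iq^{2l}$ with $i,l\le j$; the remainder is $O(p^{j+1}+q^{2j+2})$. By \eqref{A1}, for $k\asymp M$,
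$$
v(2k)=\frac{a_d}{2H}(2k)^{2H}\Big(1+\delta_M(M/k)^{2H}+O(M^{-\beta})\Big),\qquad|\delta_M|\le C(M^{-2H}+M^{-\beta})\log M,
$$
where $\delta_M$ does not depend on $k$. Expand $q\,p^iq^{2l}$ in powers $\delta_M^m$. The term of order $m$ is a multiple of $k^{-(2(l+m-i)+1)H}$. If $l+m\le j$, it is removed by \eqref{kill}, up to $O(M^{-H-2})$. The other terms sum to $O(M^{-H}(M^{-2H}+|\delta_M|)^{j+1})$. As $JH\ge1$ and $\beta\le2$, this proves \eqref{cancel}.

Apply \eqref{cancel} to $\Psi_0$ in both pairs of variables. Apply it to the first bracket of \eqref{Psi} in $(p',q')$, and to the second in $(p,q)$. We obtain
$$|\E U_tU_s|\le CM^{-2H}\big(\varepsilon(r)^2+r^{4H-4}+r^{H-2}\big).$$
For $r<r_0$ we use \eqref{diag}. The proportion of pairs $(t,s)$ with $r$ in a given unit interval is $O(M/N)$. Since $H\le d_1-0.5<3/4$, both $r^{4H-4}$ and $r^{H-2}$ are summable. Averaging over $(t,s)$ gives
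\begin{equation}\label{RN}
\E R_N(x_0)^2\le CM^{-2H}\big(M/N+M^{-2\beta}\big),\qquad\E(C_{i+1}-x_0C_i)^2=o(M^{-2H}).
\end{equation}

\medskip\noindent{\bf Step 4: the root.}
The statistic $C_0$ is at least the corresponding average of $\exp(-2K^2\Delta^2-2(\eta_{t+k}-\eta_{t-k})^2)$, whose mean is of order $M^{-H}$. Two such terms with $|s-t|\ge r_0M$ have covariance $O(M^{-2H}(|s-t|/M)^{2H-2})$, by \eqref{A2} and a Gaussian integration. Closer terms are bounded as in \eqref{diag}. So this average has variance $o(M^{-2H})$, and $\PP(C_0\ge cM^{-H})\to1$.

By \eqref{RN}, $C_i/C_0-x_0^i\to0$ in probability. Hence $R_N(x)/C_0-\prod_l(x_0-x^{2l+1})$ tends to $0$ in probability, in ${\cal C}^1$ near $x_0$. The product vanishes at $x=x_0$, and its derivative there is bounded away from zero on $[d_2,d_1]$. With probability tending to $1$, $R_N$ thus has a single zero in a fixed neighborhood of $x_0$. This zero is $\widetilde x$, and $|\widetilde x-x_0|\le C|R_N(x_0)|/C_0$. The first bound in \eqref{RN} concludes the proof.
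\end{proof}

\begin{proof}[Proof of Proposition \ref{lower}]
Let $M=N^{1/(1+2\beta)}$ and $\delta=cM^{-\beta}$ with $c\le1$. Let $\chi\ge0$ be even and smooth outside $0$, with $\chi(x)=-\log|x|$ for $|x|\le1/2$ and $\chi(x)=0$ for $|x|\ge1$. On $[-\pi,\pi]$ put
$$f_0(\lambda)=|1-e^{i\lambda}|^{-2(d-\delta)},\qquad f_1(\lambda)=f_0(\lambda)\,e^{2\delta\chi(M\lambda)}.$$
The function $\chi(x)+\log x$ vanishes on $(0,1/2]$, and its $j$-th derivative is $O(x^{\beta-j})$. So for $K\ge K_0(\beta)$, $f_0$ satisfies \eqref{spec} with parameter $d-\delta$, and $f_1$ satisfies it with parameter $d$ and $c_0=M^{-2\delta}$.

Take $\eta_t=0$ and $G(y)=y+m$, and give $m$ a uniform prior on an interval whose length tends to infinity. The total variation distance between the two mixtures tends to that between the two laws of the increments.

Let $\Pi$ be the projection of $L^2(f_0)$ onto the transforms $\widehat a$ of contrasts on $[1,N]$. Let $(e_i)$ be an orthonormal basis of its range, and put $g=f_1/f_0-1\ge0$. The Kullback divergence between the laws of the increments is at most
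$$\tfrac14\|\Pi g\Pi\|_{HS}^2\le\tfrac14\int g^2\sum_i|e_i|^2f_0 .$$
For a doubling weight $w$, trigonometric polynomials $T$ of degree at most $N$ satisfy $|T(\lambda)|^2\int_{\lambda-1/N}^{\lambda+1/N}w\le C\int|T|^2w$ (Mastroianni and Totik, 2000). With $w=|1-e^{i\lambda}|^2f_0$ this gives $\sum_i|e_i|^2f_0\le CN(1+|N\lambda|^{-1/2})$. The divergence is therefore at most $CN\delta^2/M=Cc^2$, and Pinsker's inequality concludes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{tests}]
If $d\le0.5+1/\ell$, then $v(N-1)\le C\ell$, so $\PP(|X_N-X_1|>\ell)\to0$. The result follows from \eqref{CLT} and the continuity of $\sigma$. For larger $d$, it suffices to prove that $\PP(\widehat d_N^{\,+}\ge0.5+1/(2\ell))\to1$.

If $N^{d-0.5}\ge\ell^2$, then $v(N-1)\ge c\ell^4$, and $\PP(|X_N-X_1|>\ell)\to1$.

In the remaining case, $1\le\kappa\le\ell^4$ and $\max_{t\le N}v(t)\le C\ell^5$. Write $Y_t=Y_t^\circ+\tau\zeta_t$ for $t\ge1$, with $Y^\circ$ independent of $(\zeta_t)_{t\ge1}$. With probability tending to $1$, $\max_t|Y_t^\circ|\le P/K$. Take $u_0$ from Lemma \ref{lin} with $y_0=0$. Given such a path $Y^\circ$, the variables $\varphi_{u_0}(X_t)-Y_t$ are independent. Their means are constant up to $N^{-2}$, and their variances are at most $e^{C\ell^{2/3}}$. So their block means are constant up to $N^{-c}$ in mean square. Hence $A(\varphi_{u_0}(X))-A(Y)=O_P(N^{-c})$, and likewise for $B$. Since $\Lambda\le CD$ always, $u_0\in{\cal U}$ with probability tending to $1$. By Proposition \ref{clt},
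$$\widehat d_N(M)\ge d_N^{\,Y}(M)-O_P(N^{-c})=d-O_P(N^{-c}),$$
which is enough because $d>0.5+1/\ell$.
\end{proof}

\section*{Appendix}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

\begin{lemma}\label{cov}
Assume \eqref{spec} with $d\in[d_0,d_1]$. Let $a_d=4c_0\Gamma(2-2d)\sin(\pi d)\asymp1$, extended by continuity at $d=1$.

\noindent(i) For $k\ge1$,
\begin{align}
v(k+1)-v(k)&=a_d\int_k^{k+1}y^{2d-2}dy+O(k^{2d-2-\beta}),\label{A1}\\
v(k+1)-2v(k)+v(k-1)&=O(k^{2d-3}).\label{A2}
\end{align}
Let $I,I'$ be fixed half-open intervals with integer endpoints. As $m\to\infty$, the mean of $v(t-s)$ over the integers $s\in mI$, $t\in mI'$ is
\begin{equation}\label{A3}
v(m)+a_d\,m^{2d-1}\Big(\frac1{|I||I'|}\int_I\int_{I'}\omega_d(|x-y|)\,dx\,dy+o(1)\Big).
\end{equation}
The term $o(1)$ is $O(m^{-\beta})$ if $I$ and $I'$ are at positive distance.

\noindent(ii) Let $r\geq1$, and let $I$ be an interval of length at most $Cr$. If a contrast $a$ vanishes at all points outside $I$ at distance less than $r$ from $I$, then $\Var(a\cdot Y)\ge c\,r^{2d-1}(\sum_{t\in I}a_t)^2$.
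\end{lemma}

\begin{proof}
The left sides of \eqref{A1} and \eqref{A2} are respectively
$$4\int_{-\pi}^\pi\sin\big((k+\tfrac12)\lambda\big)\sin(\lambda/2)f(\lambda)\,d\lambda\qquad\mbox{and}\qquad2\int_{-\pi}^\pi\cos(k\lambda)|1-e^{i\lambda}|^2f(\lambda)\,d\lambda .$$
Use a smooth dyadic partition of the frequencies. Bound the pieces below $1/k$ directly, and integrate the others by parts four times, which gains a factor $(k\lambda)^{-4}$. There are no boundary terms, by periodicity. This gives \eqref{A2}. Since $2-2d+\beta<4$, it also allows us to replace the first integral, up to $O(k^{2d-2-\beta})$, by the oscillatory integral
$$4c_0\int_0^\infty\sin\big((k+\tfrac12)\lambda\big)\lambda^{1-2d}d\lambda=a_d(k+\tfrac12)^{2d-2}.$$
This proves \eqref{A1}.

Summing \eqref{A1} gives \eqref{A3}. Indeed, lags at most $i$ have frequency $O(i/m)$, so the errors contribute $O(m^{-1}\sum_{i\le Cm}i^{2d-1-\beta})=o(m^{2d-1})$. For separated intervals all lags are of order $m$, and the midpoint rule has relative error $O(m^{-2})$.

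For (ii), let $g$ be equal to $1$ on $I$ and decrease linearly to $0$ over a distance $r$ on both sides. Then $|\widehat g(\lambda)|\le C\min(r,r^{-1}\lambda^{-2})$. By the Cauchy--Schwarz inequality,
$$\Big(\sum_{t\in I}a_t\Big)^2=(a\cdot g)^2\le C\,\Var(a\cdot Y)\int|\widehat g|^2/f\le Cr^{1-2d}\,\Var(a\cdot Y).\qedhere$$
\end{proof}

The next lemma provides the parametric order $n^{-1/2}$ in \eqref{crude}, although the levels $\overline V_b$ are strongly dependent.

\begin{lemma}\label{var}
Let $V$, the windows $I_b$ and the levels $\overline V_b$ be as in the proof of Theorem \ref{oracle}. If $F_b$ is a smooth function of $(V_t)_{t\in I_b}$, square integrable together with its gradient, then
$$\E\Big(\sum_b\big(F_b-\E[F_b\,|\,\overline V_b]\big)\Big)^2\le C\sum_b\E\|\nabla F_b\|^2 .$$
\end{lemma}

\begin{proof}
For $0<d<1$, the function $|1-e^{i\lambda}|^{2-2d}$ vanishes at $0$ and has negative Fourier coefficients at all $k\ne0$. It thus equals $\sum_{k\ge1}w_k|1-e^{ik\lambda}|^2$ with $w_k\ge0$. If $\Sigma_t$ denotes the partial sums of a contrast, the integral in \eqref{equiv} is therefore $2\pi\sum_kw_k\sum_t(\Sigma_{t+k}-\Sigma_t)^2$.

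Contrasts $a_b$ supported in the disjoint windows have partial sums with disjoint supports. For each $(t,k)$, at most two of them contribute to $\Sigma_{t+k}-\Sigma_t$. Hence $\Var(\sum_ba_b\cdot V)\le C\sum_b\Var(a_b\cdot V)$. Let $\Pi_b$ be the projection of the Gaussian space of $V$ onto the span ${\cal H}_b$ of the contrasts in $I_b$. By duality, $\sum_b\|\Pi_bx\|^2\le C\|x\|^2$ for all $x$.

Conditioning on $\overline V_b$ is an orthogonal projection which preserves each Wiener chaos. On the $q$-th chaos, $\E\|\nabla F\|^2=q\,\E F^2$. We may therefore assume that all $F_b$ lie in the $q$-th chaos and that $\E[F_b|\overline V_b]=0$. Let $\E_b$ be the conditional expectation given ${\cal H}_b^\perp$. Since $\overline V_b\in{\cal H}_b^\perp$, we have $\E_bF_b=0$. For $F=\sum_bF_b$, the Poincar\'e inequality in the directions of ${\cal H}_b$ gives
$$
\E F^2=\sum_b\E\big[(F-\E_bF)F_b\big]\le\Big(\sum_b\E\|\Pi_b\nabla F\|^2\Big)^{1/2}\Big(\sum_b\E F_b^2\Big)^{1/2}\le\Big(Cq\,\E F^2\sum_b\E F_b^2\Big)^{1/2}.
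$$
Thus $\E F^2\le Cq\sum_b\E F_b^2=C\sum_b\E\|\nabla F_b\|^2$.
\end{proof}

The last lemma shows that some $\varphi_u$ inverts the link in mean, although $G$ is only Lipschitz. The iteration is of the kind used in irregular sampling (Feichtinger and Gr\"ochenig, 1992).

\begin{lemma}\label{lin}
Let $\zeta$ be standard Gaussian and independent of $\eta_1$. For $N$ large and every $y_0\in\R$, there are $u_0$ with $|u_0|\le e^{C\ell^{2/3}}$ and $m_0\in\R$ such that
$$\big|\E\varphi_{u_0}\big(G(y+\tau\zeta)+\eta_1\big)-y-m_0\big|\le N^{-2}\qquad\mbox{for }|y-y_0|\le P/K .$$
\end{lemma}

\begin{proof}
Translations of $x$ act isometrically on $u$, so we may assume that $y_0=G(y_0)=0$. Let $P'$ be the length of $G^{-1}[-\pi P,\pi P]$. Extend the restriction of $G$ to this interval by $\widetilde G(y+P')=\widetilde G(y)+2\pi P$. Let $e_0$ be the $P'$-periodic $1$-Lipschitz tent function with $e_0(y)=y$ for $|y|\le P'/4$, and note that $P'/4\ge\pi P/(2K)$.

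Let $\chi$ be an even Schwartz function whose Fourier transform equals $1$ on $[-\frac12,\frac12]$ and vanishes outside $[-1,1]$. Put $\chi_\Omega(x)=\Omega\chi(\Omega x)$, $\Omega=\ell^{2/3}$ and $\Xi=\ell^{3/5}$, and define recursively
$$w_i=\chi_\Omega*(e_i\circ\widetilde G^{-1}),\qquad z_i=e_i-w_i\circ\widetilde G,\qquad e_{i+1}=\chi_\Xi*z_i .$$
Then $\|z_i\|_\infty\le C\,\mathrm{Lip}(e_i)/\Omega$ and $\|e_{i+1}\|_\infty\le C\|z_i\|_\infty$. Also $\mathrm{Lip}(e_{i+1})\le C\,\Xi\|z_i\|_\infty\le\frac12\mathrm{Lip}(e_i)$. So $w=\sum w_i$ and $z=\sum z_i$ converge, with $\|w\|_\infty\le CP$, $\|z\|_\infty\le1$ and
$$w\circ\widetilde G=e_0-(z-\chi_\Xi*z).$$

Let $p_\tau$ be the density of $\tau\zeta$. The Fourier transform of $p_\tau-p_\tau*\chi_\Xi$ and its derivative have $L^2$ norms at most $e^{-c\,\Xi^2}$. Hence $\|p_\tau-p_\tau*\chi_\Xi\|_1\le N^{-3}$. For $|y|\le P/K$, outside an event of probability $e^{-cP^2}$, the point $y+\tau\zeta$ lies where $\widetilde G=G$ and $e_0=\mathrm{id}$. Thus $|\E w(G(y+\tau\zeta))-y|\le N^{-2}$.

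Finally, $w$ is a trigonometric polynomial with frequencies $j/P$, $|j|\le P\Omega\le D$. Drop its constant term and divide its $j$-th coefficient by $\E e^{ij\eta_1/P}$. This gives $\varphi_{u_0}$, with $|u_0|\le CPe^{K\Omega}$.
\end{proof}

\end{document}
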